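# OPTIMAL DESIGNS FOR THE SUBSAMPLE AND HALF-SAMPLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsample histogram is an average over exponentially many subsets, of which only some number $B$ can be evaluated. We ask how well it can be approximated when the $B$ subsets, and non-negative weights for them, are chosen without looking at the data. The $n$ observations are i.i.d. and each subsample contains a fixed proportion of them. For every symmetric estimator whose distribution is not nearly degenerate, every design of size polynomial in $n$ has mean square error at least a constant times $1/B$. For half-samples and $n^m\ll B\ll n^{m+1}$, the optimal constant is found for every square integrable symmetric function of the half-sample, and one design attains it for all of them. For asymptotically linear estimators, under a uniform integrability condition, the best half-sample design multiplies the integrated mean square error of random selection by $\binom{4m+2}{2m+1}4^{-2m-1}$ in the limit. The same lower bound holds for the bootstrap of a normal mean. The correction for skewness of the sample mean, due to Wu and to Babu, can be retained in probability if and only if $B/n\to\infty$.

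*Key words and phrases:* Half-sample method, balanced resampling, incomplete U-statistics, orthogonal arrays, skewness, lower bounds.

## 1. Introduction

Babu (1992) studied the histograms given by the subsample method of Hartigan (1969) and by the half-sample method. He showed that neither captures the skewness of the sample mean, whereas subsamples containing a proportion $(1-1/\sqrt5)/2$ of the data do; see also Wu (1990). He counted a lighter computational burden among the advantages of these methods over the bootstrap. His theorems, like the later refinement of Booth and Hall (1993), concern the histogram of *all* the subsamples. Using $B$ random subsamples adds an error of order $B^{-1/2}$, which hides the skewness term unless $B$ is much larger than $n$.

A careful choice of subsamples might do better. The balanced half-samples of McCarthy (1969) reproduce the complete variance estimate of a linear statistic with $O(n)$ replicates. Davison et al. (1986) and Graham et al. (1990) introduced first and second order balance for the bootstrap. Hall (1990) showed that, for distribution functions, first order balance improves the constant but not the rate. These results concern particular designs. Optimality over all designs has been studied for incomplete U-statistics by Blom (1976), Lee (1982) and Kong and Zheng (2021), mainly for kernels of fixed order or for special block designs. Here the order is proportional to $n$, and $B$ may be any power of $n$.

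The designs are described in the next section. In Section 3 a finite sample lower bound is proved for all of them. It implies that no design of polynomial size improves the mean square rate of random selection, for any estimator that is not nearly degenerate. In Section 4 the bound is shown to be asymptotically attained for half-samples, whenever $B$ lies strictly between consecutive powers of $n$. Designs closed under complementation do not attain it.

Asymptotically linear estimators are treated in Section 5. The best ratio of integrated mean square errors, relative to random half-samples, tends to

$$\tfrac12\ \text{ if }1\ll B\ll n,\qquad \tfrac5{16}\ \text{ if }n\ll B\ll n^2,\qquad \tfrac{63}{256}\ \text{ if }n^2\ll B\ll n^3,$$

and so on. A tenfold gain is impossible with $o(n^{16})$ half-samples. For these estimators the rate $B^{-1/2}$ cannot be improved in probability either, and this settles the cost of Babu's correction. Section 6 deals with the bootstrap of a normal mean.

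The lower bound uses the linear programming method of Delsarte (1973), with polynomial interpolation as in Cohn and Kumar (2007) and Cohn and Zhao (2014). General energy bounds of this kind are given by Boyvalenkov et al. (2019). For a normal mean the problem is close to that of maximizing a sum of distances on a sphere, where Barg et al. (2023) obtained tight asymptotics for certain codes of size at most quadratic in the dimension. We know of no earlier matching upper and lower bounds between every pair of consecutive powers of $n$. The construction combines randomized orthogonal arrays (Owen (1992)) with a device that Alon (1994) and Alon and Kahale (1998) used to build graphs without short odd cycles.

Methods that adapt to the data, such as the influence function corrections of Liu et al. (2024), are not covered. Nor is unconditional coverage of confidence intervals, for which a bounded $B$ can suffice (Paul and Kuchibhotla (2026)). The longer arguments are deferred to the Appendix.

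## 2. Description of the designs

Let $X_1,\dots,X_n$ be i.i.d., and let $S_k$ be the class of subsets of $\{1,\dots,n\}$ of size $k$. Throughout, $k=k_n$ and $k/n\to\lambda\in(0,1)$. Half-samples correspond to $k=[n/2]$. Let $\hat\gamma$ be an estimator of a real parameter $\gamma$, symmetric in the observations, and let $\hat\gamma_s$ be its value on $\{X_i:i\in s\}$.

A *design* $\mu$ of size $B$ consists of sets $s_1,\dots,s_B\in S_k$ and weights $w_b\ge0$ with sum one. It may be random, but it is independent of the data. *Random selection*, denoted by $\mu_0$, takes independent uniform sets with equal weights. Put

$$D_\mu(x)=\sum_b w_b\,I\big(\sqrt{nk/(n-k)}\,(\hat\gamma_{s_b}-\hat\gamma)\le x\big),$$

and let $D$ be the same average taken uniformly over $S_k$.

More generally, let $f(s)$ be a symmetric function of $\{X_i:i\in s\}$, with values in a separable Hilbert space and $E\|f(s)\|^2<\infty$. We call $f$ a *kernel*. Write $f_\mu=\sum w_bf(s_b)$, let $\bar f$ be the average of $f$ over $S_k$, and put

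$$R(\mu,f)=E\|f_\mu-\bar f\|^2 .$$

Centring at $\hat\gamma$ changes neither the supremum nor the $L^2$ distance between $D_\mu$ and $D$. Both distances can therefore be studied through the kernels $I(\hat\gamma_s\le x)$. In proving lower bounds we condition on the design, and so take it to be non-random.

Let $f(s)=Ef+\sum_{\emptyset\ne A\subset s}f_A$ be the Hoeffding decomposition. For $|A|=l$ put

$$V_l=\binom kl E\|f_A\|^2,\qquad \delta_A=\sum_bw_bI(A\subset s_b)-\binom kl\Big/\binom nl .$$

Thus $V=\sum_{l=1}^kV_l$ is the variance of $f(s)$. Since $f_\mu-\bar f=\sum_A\delta_Af_A$, orthogonality gives

$$R(\mu,f)=\sum_{l=1}^kV_l\,r_l,\qquad r_l=\binom kl^{-1}\sum_{|A|=l}\delta_A^2. \tag{2.1}$$

For a random design $r_l$ is replaced by $Er_l$. In particular,

$$B\,R(\mu_0,f)=\sum_lV_l\Big\{1-\binom kl\Big/\binom nl\Big\}. \tag{2.2}$$

We write $\beta_l(J)$ for the probability that a binomial variable with parameters $l$ and $1-\lambda$ is at least $J$. For fixed $l$, the factor in braces in (2.2) tends to $\beta_l(1)$.

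## 3. A lower bound for all designs

Let $J\ge2$ be even, with $k^2\ge Jn$, and put $y_0=[k^2/n]-J$. Regarding binomial coefficients as polynomials in their upper argument, define

$$e_j(y)=\binom{y-y_0}j\Big/\binom{k-y_0}j\quad(0\le j\le J),$$

$$p_{lj}=\binom{k-y_0}j\binom{y_0}{l-j}\Big/\binom kl,\qquad t_l=\sum_{j\ge J}p_{lj}.$$

Let $Y=|s\cap s'|$ for independent uniform $s,s'\in S_k$, and put $\theta=Ee_J(Y)$.

**THEOREM 3.1.** *For every population, kernel and design of size $B$,*

$$R(\mu,f)\ge(B^{-1}-\theta)\sum_lV_l\,t_l. \tag{3.1}$$

*For fixed $J$ we have $\theta=O(n^{-J/2})$ and $\max_{l\le k}|t_l-\beta_l(J)|\to0$.*

PROOF. For a function $\psi$ on $\{0,\dots,k\}$ put

$$\mathcal E(\psi)=\sum_{b,b'}w_bw_{b'}\psi(|s_b\cap s_{b'}|)-E\psi(Y).$$

Expanding the square in (2.1) shows that $r_l=\mathcal E(\psi_l)$, where $\psi_l(y)=\binom yl/\binom kl$.

The average of $\psi(|s\cap s'|)$ over $s'$ does not depend on $s$. Hence $\mathcal E(\psi)$ is the quadratic form of the matrix $\psi(|s\cap s'|)$, evaluated at $\mu$ minus the uniform distribution. Now

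$$|s\cap s'|-k^2/n=\sum_i\{I(i\in s)-k/n\}\{I(i\in s')-k/n\}$$

is non-negative definite, and hence so is $|s\cap s'|-y_0-i$ for $0\le i<J$. By Schur's product theorem,

$$\mathcal E(e_j)\ge0,\qquad 0\le j\le J. \tag{3.2}$$

Put $g_l=\psi_l-\sum_{j<J}p_{lj}e_j$. By Vandermonde's identity, $g_l$ vanishes at $y_0,\dots,y_0+J-1$, and $g_l(k)=t_l$. At any other integer $y\in[0,k]$, Newton's interpolation formula gives

$$g_l(y)=\psi_l[y_0,\dots,y_0+J-1,y]\prod_{i=0}^{J-1}(y-y_0-i),$$

where the brackets denote a divided difference. The product is non-negative, since its factors are an even number of consecutive integers.

All forward differences of $\psi_l$ are non-negative on the non-negative integers. A divided difference at distinct integers is a convex combination of those of the same order at consecutive integers in the same range. So all divided differences of $\psi_l$ at distinct non-negative integers are non-negative. Applying this with orders $J$ and $J+1$, we see that the bracket is non-negative and non-decreasing in $y$. Therefore

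$$0\le g_l(y)\le t_l\,e_J(y),\qquad y=0,\dots,k. \tag{3.3}$$

Use (3.2), and then keep only the terms with $b=b'$. This gives

$$r_l\ge\mathcal E(g_l)\ge t_l\sum_bw_b^2-t_l\theta\ge t_l(B^{-1}-\theta), \tag{3.4}$$

and (3.1) follows.

The hypergeometric variable $Y$ has mean $k^2/n$ and $J$-th central moment $O(n^{J/2})$, while $k-y_0\sim\lambda(1-\lambda)n$. Thus $\theta=O(n^{-J/2})$. The $p_{lj}$ are hypergeometric probabilities, and $(k-y_0)/k\to1-\lambda$, so $t_l\to\beta_l(J)$ for fixed $l$. The convergence is uniform because both sides are non-decreasing in $l$ and $\beta_l(J)\to1$ as $l\to\infty$. ∎

The bound involves only the components of order at least $J$. Lemma A.1 shows that a symmetric indicator with non-negligible variance always has such components. This gives a result free of regularity conditions.

**THEOREM 3.2.** *Given $K>0$ and $0<\epsilon<1/2$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$. Let the population and the estimator be arbitrary, subject to $\epsilon\le P(\hat\gamma_s\le x)\le1-\epsilon$ for some $x$. Then every design of size $B\le n^K$ satisfies*

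$$E\sup_y|D_\mu(y)-D(y)|^2\ge c/B .$$

PROOF. Take $f(s)=I(\hat\gamma_s\le x)$ and an even $J>2K$. The left side is at least $R(\mu,f)$. For large $n$ we have $\theta\le1/(2B)$, and $t_l\ge t_J\ge(1-\lambda)^J/2$ for $l\ge J$. Since $V\ge\epsilon(1-\epsilon)$, Lemma A.1 bounds $\sum_{l\ge J}V_l$ away from zero. Now apply (3.1). ∎

Random selection attains the order $1/B$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

In this generality the bound does not hold in probability. Let $\hat\gamma$ be the maximum of a sample of size $n=2^r$ from a continuous population. Label the observations by $\mathbb F_2^r$, and use the $B=2n-2$ affine hyperplanes as half-samples. If the labels of the $j\ge1$ largest observations are affinely independent, a proportion $(2^{r+1-j}-1)/(2n-2)$ of the hyperplanes avoids them. This proportion, and the corresponding proportion of all half-samples, equal $2^{-j}+O(1/n)$ uniformly in $j$. Independence holds up to $j=r-h$ with probability at least $1-2^{-h}$. On that event both proportions are $O(2^h/n)$ for larger $j$. Hence $\sup|D_\mu-D|=O_p(1/B)$. Theorem 5.2 excludes such behaviour for asymptotically linear estimators.

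## 4. Optimal half-sample designs

In this section $k=[n/2]$, so that $\beta_l(J)=2^{-l}\sum_{j\ge J}\binom lj$.

**THEOREM 4.1.** *Let $m\ge0$ be an integer and suppose $B/n^m\to\infty$. There are random designs $\mu^*$, with at most $B$ equally weighted half-samples, and numbers $\epsilon_n\to0$, such that for every population and kernel*

$$B\,R(\mu^*,f)\le\sum_lV_l\,\beta_l(2m+2)+\epsilon_nV .$$

The construction and the proof are in the Appendix. Taking $J=2m+2$ in Theorem 3.1, we obtain

**COROLLARY 4.1.** *If $B/n^m\to\infty$ and $B/n^{m+1}\to0$, then, uniformly over populations and kernels,*

$$\inf_\mu B\,R(\mu,f)=\sum_lV_l\,\beta_l(2m+2)+o(V),$$

*and $\mu^*$ attains the right side for all of them simultaneously.*

Comparison with (2.2) shows that the whole effect of optimal design is to replace $\beta_l(1)$ by $\beta_l(2m+2)$. The result applies to any average over half-samples, such as a subagged predictor. When $B$ is of exact order $n^m$, our bounds place the optimum between two adjacent values but do not determine it. We also do not claim that (3.1) is attained when $\lambda\ne1/2$.

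A standard way to gain an extra order of balance is to pair each half-sample with its complement, with equal weights. For such a design, with $n$ even, the complementary pairs add at least $g_l(0)/B$ to the right side of (3.4). Since $e_j(0)\to(-1)^j$,

$$g_l(0)\to-2^{-l}\sum_{j<J}(-1)^j\binom lj=2^{-l}\binom{l-1}{J-1}>0\qquad(l\ge J).$$

So such designs cannot have the optimality property of $\mu^*$. The construction obtains the last order of balance in another way.

## 5. Asymptotically linear estimators

We return to general $\lambda$ and fix the population. Suppose that

$$W=\sqrt k\,(\hat\gamma_s-\gamma)/\sigma=k^{-1/2}\sum_{i\in s}\xi(X_i)+o_p(1), \tag{5.1}$$

where $\sigma>0$, $E\xi(X_1)=0$ and $E\xi(X_1)^2=1$. This covers the mean, smooth functions of means, and sample quantiles under the usual conditions.

Let $h_l$ denote the orthonormal Hermite polynomials. If $\eta(X_1)$ has mean zero and variance one, write $\eta_A=\prod_{i\in A}\eta(X_i)$. Then (Rubin and Vitale (1980))

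$$U_l(\eta)=\binom kl^{-1/2}\sum_{A\subset s,\,|A|=l}\eta_A=h_l\Big(k^{-1/2}\sum_{i\in s}\eta(X_i)\Big)+o_p(1). \tag{5.2}$$

Note that $EU_l(\eta)^2=1$.

Put $a_j=\binom{2j}j4^{-j}$ and $d_j=a_{j-1}-a_j=a_{j-1}/(2j)$. The $d_j$ decrease, and

$$\sum_{j\ge1}d_jz^j=1-\sqrt{1-z},\qquad \sum_{j\ge J}d_j=a_{J-1}. \tag{5.3}$$

Let $M(\mu)=E\int(D_\mu-D)^2dx$. Let $\varrho_n=\inf_\mu M(\mu)/M(\mu_0)$, where all designs have size $B$.

**THEOREM 5.1.** *Assume (5.1), with $|W|$ uniformly integrable.*

i) *If $B=o(n^{m+1})$, then $\liminf\varrho_n\ge a_{2m+1}$.*

ii) *If $k=[n/2]$ and $B/n^m\to\infty$, then $\limsup\varrho_n\le a_{2m+1}$.*

*In particular, for half-samples, $\varrho_n\to0$ if and only if $\log B/\log n\to\infty$.*

PROOF. Define $\iota(y)\in L^2(\mathbb R)$ by $\iota(y)(x)=I(y\le x)-I(0\le x)$, so that $\|\iota(y)-\iota(y')\|^2=|y-y'|$. For the kernel $f=\iota(W)$, $M(\mu)$ is a multiple of $R(\mu,f)$, and the factor does not depend on $\mu$.

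Let $Z,Z'$ be standard normal with correlation $z$, and put $\kappa_l=\|E\iota(Z)h_l(Z)\|^2$. By Mehler's formula,

$$\sum_{l\ge1}\kappa_l(1-z^l)=\tfrac12E|Z-Z'|=\sqrt{(1-z)/\pi},$$

so $\kappa_l=d_l/\sqrt\pi$. By (5.2) and uniform integrability, $V_l\ge\|EfU_l(\xi)\|^2\to\kappa_l$, and $V\to\pi^{-1/2}=\sum\kappa_l$. Hence $\sum_l|V_l-\kappa_l|\to0$.

By (5.3),

$$\sum_ld_l\{\lambda+(1-\lambda)z\}^l=1-\sqrt{1-\lambda}\,\sqrt{1-z}.$$

Summing the coefficients of $z^j$ over $j\ge J$ gives

$$\sum_ld_l\,\beta_l(J)=\sqrt{1-\lambda}\;a_{J-1},\qquad J\ge1.$$

Use this with $J=1$ in (2.2), and with $J=2m+2$ in Theorems 3.1 and 4.1. This proves i) and ii), also along subsequences. The last assertion follows because $a_j>0$ and $a_j\to0$. ∎

The statement about a tenfold gain in Section 1 follows from $a_{31}>1/10$.

**THEOREM 5.2.** *Assume (5.1) and let $K>0$. There is $c>0$ such that, for all large $n$ and every design of size $B\le n^K$,*

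$$P\big(\sup_y|D_\mu(y)-D(y)|\ge cB^{-1/2}\big)\ge c .$$

PROOF. Take an even $J>2K$, so that eventually $\theta\le1/(2B)$. We first show that

$$\max_lr_l\le Cr_J. \tag{5.4}$$

Since $e_J\ge0$ on the integers and $e_J(k)=1$, we have $\mathcal E(e_J)\ge B^{-1}-\theta\ge\theta$. By (3.3),

$$\mathcal E(g_l)\le\mathcal E(e_J)+\theta\le2\mathcal E(e_J).$$

With (3.2) this gives $r_l\le2\sum_{j\le J}\mathcal E(e_j)$. On the other hand, $r_J=\sum_{j\le J}p_{Jj}\mathcal E(e_j)$, and each $p_{Jj}$ has a positive limit. This proves (5.4).

Let $\eta$ be the standardized version of $I(\xi>0)$. It is bounded, and $\rho=E\eta(X_1)\xi(X_1)>0$. Choose $x$ such that

$$\kappa=\rho^JE\{I(Z\le x)h_J(Z)\}\ne0 .$$

For $f=I(W\le x)$, (5.1) and (5.2) give $EfU_J(\eta)\to\kappa$. Put

$$\Delta=f_\mu-\bar f,\qquad Q=\sum_{|A|=J}\delta_A\eta_A\Big/\Big(\sum_{|A|=J}\delta_A^2\Big)^{1/2}.$$

Orthogonality gives $E\Delta Q=\sqrt{r_J}\,EfU_J(\eta)$ and $EQ^2=1$. By (2.1) and (5.4), $E\Delta^2\le Cr_J$.

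We also have $EQ^4\le C$. Indeed, replacing each $\eta(X_i)$ by its difference with an independent copy can only increase $EQ^4$, by Jensen's inequality. Given the absolute values of these differences, which are bounded, we have a polynomial $\tilde Q$ of degree $J$ in independent signs. The inequality $E\tilde Q^4\le9^J(E\tilde Q^2)^2$ of Bonami (1970) then applies.

Let $u=|\kappa|\sqrt{r_J}/4$. For large $n$, Hölder's inequality yields

$$2u\le|E\Delta Q|\le u+(E\Delta^2)^{1/2}(EQ^4)^{1/4}P(|\Delta|>u)^{1/4}.$$

So $P(|\Delta|>u)$ is bounded away from zero. Finally, $r_J\ge t_J/(2B)$ by (3.4), and $|\Delta|\le\sup|D_\mu-D|$. ∎

Now let $\hat\gamma$ be the mean of a sample from a non-lattice population with a finite absolute moment of some order greater than three. Let $\sigma^2$ and $\hat\sigma^2$ be the population and sample variances, and take $k=[\lambda n]$ with $\lambda=(1-1/\sqrt5)/2$. Theorem 3.2 of Babu (1992) states that, almost surely,

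$$\sqrt n\,\sup_y\big|D(y\hat\sigma)-P(\sqrt n(\hat\gamma-\gamma)\le y\sigma)\big|\to0. \tag{5.5}$$

**COROLLARY 5.1.** *For each such population, there are designs of size $B$ for which (5.5) holds in probability, with $D_\mu$ in place of $D$, if and only if $B/n\to\infty$.*

PROOF. If $B/n\to\infty$, random selection suffices. If $B=O(n)$ along a subsequence, apply Theorem 5.2 with $K=2$, together with (5.5). ∎

## 6. The bootstrap and subsamples of random size

Let $\hat\gamma$ be the sample mean and $X=(X_1,\dots,X_n)$. A replicate $\sqrt n(\bar X^*-\bar X)$ has the form $\langle v,X\rangle$ with $\sum v_i=0$. For the bootstrap, $v_i=(N_i-1)/\sqrt n$, where $N_i$ counts the appearances of $X_i$. For Hartigan's method,

$$v_i=\sqrt n\,\{I(i\in s)/|s|-1/n\},$$

where $s$ is uniform over all subsets and $v=0$ for the empty set.

A design now consists of $B$ resamples of the given type, with non-negative weights summing to one, chosen independently of the data. Define $D$, $D_\mu$, $M$ and $\varrho_n$ as before from these replicates.

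**THEOREM 6.1.** *Let the population be normal, and let $B\to\infty$ with $B=o(n^{m+1})$. For both methods, $\liminf\varrho_n\ge a_{2m+1}$.*

PROOF. We may take the population to be standard normal. Put $J=2m+2$. For two vectors $v,v'$ let $\tau^2=(|v|^2+|v'|^2)/2$ and $\rho=\langle v,v'\rangle/\tau^2$, with $\rho=0$ if $\tau=0$. Then

$$E\big\langle\iota(\langle v,X\rangle),\iota(\langle v',X\rangle)\big\rangle=(2\pi)^{-1/2}(|v|+|v'|)-\pi^{-1/2}\tau\sqrt{1-\rho}.$$

Replacing the second $X$ by a copy having correlation $z$ with it changes $\rho$ to $z\rho$. It also multiplies the contribution of Hermite degree $j$ by $z^j$. By (5.3), the degrees $j\ge J$ therefore contribute

$$L(v,v')=\pi^{-1/2}\tau\sum_{j\ge J}d_j\rho^j .$$

As $J$ is even and the $d_j$ decrease, $0\le L\le\tau\rho^J$. Project $D_\mu-D$ on these degrees and use the triangle inequality. This gives

$$M(\mu)^{1/2}\ge\Big(\pi^{-1/2}a_{J-1}\sum_bw_b^2|v_b|\Big)^{1/2}-(E\tau\rho^J)^{1/2}, \tag{6.1}$$

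where the expectation is over two independent random resamples.

We claim that $E\tau\rho^J=O(n^{-J/2})=o(1/B)$. Since $\tau\le\sqrt n$ and $|\rho|\le1$, events of exponentially small probability may be ignored.

For the bootstrap, $|v|^2$ is at least the proportion of omitted observations, so we may assume $\tau\ge1/2$. Given $v'$, the variable $\sqrt n\langle v,v'\rangle$ is a sum of $n$ independent centred draws from the $v_i'$. The Marcinkiewicz–Zygmund inequality gives $E\langle v,v'\rangle^J\le CE(v_1')^J=O(n^{-J/2})$.

For Hartigan's method we may assume that $|s|$ and $|s'|$ lie in $[n/3,2n/3]$, and then $\tau\ge1/2$. Given the two sizes, $\langle v,v'\rangle$ is $n/(|s||s'|)$ times a centred hypergeometric variable. The claim follows in both cases.

For both methods $|v|\to1$ in probability and $E|v|^2$ is bounded. Hence

$$B\,M(\mu_0)=(2\pi)^{-1/2}E|v-v'|\to\pi^{-1/2}.$$

It thus suffices to consider non-random designs with $M(\mu)\to0$. Then $ED_\mu$, like $ED$, tends weakly to the standard normal law. That is,

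$$\sum_bw_b\exp(-t^2|v_b|^2/2)\to\exp(-t^2/2)\quad\text{for all }t.$$

By the continuity theorem for Laplace transforms, the distribution of $|v_b|$ under the weights $w_b$ concentrates at one. So

$$B\sum_bw_b^2|v_b|\ge\Big(\sum_bw_b|v_b|^{1/2}\Big)^2\ge1-o(1),$$

and (6.1) completes the proof. ∎

Hall (1990) found the variance constant $\Phi(1-\Phi)-\phi^2$ for the first order balanced bootstrap, against $\Phi(1-\Phi)$ for random resampling. The ratio of their integrals is $1/2=a_1$. Theorem 6.1 shows that, for a normal mean, no design with $B\to\infty$ and $B=o(n)$ improves on this ratio.

## Appendix

The first lemma combines integrality with Parseval's identity, an idea familiar from the study of Boolean functions of low degree (cf. Nisan and Szegedy (1994)).

**LEMMA A.1.** *Fix $J$. Consider a sequence of populations and of kernels with values in $\{0,1\}$, with $k\to\infty$. If $\sum_{l\ge J}V_l\to0$, then $V\to0$.*

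PROOF. Suppose not. Along a subsequence there is $d$, with $1\le d<J$, such that $V_d$ has a positive limit and $\sum_{l>d}V_l\to0$.

Put $G=4^{d+1}$. Divide the $k$ arguments of $f$ into $dG$ blocks of nearly equal size, and group the blocks into disjoint families $C_1,\dots,C_G$ of $d$ blocks each. Take two independent samples of size $k$. For $z\in\{-1,1\}^{dG}$, let $F(z)$ be the value of $f$ when each block is filled from the first or the second sample according to its sign in $z$. The Walsh coefficients of $F$ satisfy

$$\sum_{g=1}^G\hat F(C_g)^2\le1. \tag{A.1}$$

Let $N_g(z)$ be the sum of $F(z)\prod_{i\in C_g}z_i$ over the $2^d$ choices of the signs in $C_g$, the other signs being held fixed. It is an integer bounded in absolute value by $2^d$, and its average over $z$ is $2^d\hat F(C_g)$.

Insert the Hoeffding decomposition of $f$ in $N_g(z)$. The terms with $|A|>d$ together contribute $o(1)$ in $L^2$. A term with $|A|\le d$ cancels unless $A$ has exactly one element in each block of $C_g$. The surviving terms have a sum $T_g$ that does not depend on $z$ and involves only the blocks of $C_g$. Thus $T_1,\dots,T_G$ are independent, and $N_g(z)-T_g\to0$ in $L^2$. By orthogonality,

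$$ET_g^2\sim2^d\,d!\,(dG)^{-d}\,V_d .$$

It follows that $P(N_g(z)\ne0)$ stays bounded away from zero, and hence so does $P(|T_g|>2/3)$. By independence, so does the probability that $|T_g|>2/3$ for all $g$. Eventually, then, with positive probability $2^d|\hat F(C_g)|>1/2$ for every $g$. This contradicts (A.1). ∎

For the construction, let $\mathbb F$ be a finite field of characteristic two, and put $\chi(x)=(-1)^{\operatorname{Tr}x}$. Let $\mathcal P_t(\mathbb F)$ be the set of polynomials $c_1x+c_2x^3+\dots+c_tx^{2t-1}$, with $\mathcal P_0=\{0\}$. We use two standard facts.

(F1) The average of $\chi(\sum_{i\le j}P(x_i))$ over $P\in\mathcal P_t$ is one if the power sums $\sum_ix_i^e$ vanish for all odd $e<2t$, and is zero otherwise. It is zero if the $x_i$ are distinct and non-zero and $1\le j\le2t$. For otherwise squaring would make the power sums vanish for all $1\le e\le2t$, contradicting the non-singularity of a Vandermonde matrix. This is the BCH bound.

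(F2) If $P$ has odd degree $e$, then $|\sum_{x\in\mathbb F}\chi(P(x))|\le(e-1)|\mathbb F|^{1/2}$ (Carlitz and Uchiyama (1957)).

**LEMMA A.2.** *Let $B/n^m\to\infty$. There are random vectors $u_1,\dots,u_{B_0}$, each uniform on $\{-1,1\}^n$, with $B_0=o(B)$ and $B_0=O(n^{3m+1})$, such that the variables*

$$\hat u(A)=B_0^{-1}\sum_b\prod_{i\in A}u_b(i)$$

*are orthogonal for distinct $A$ and satisfy*

$$\hat u(A)=0\quad\text{for }1\le|A|\le2m+1,$$

$$E\hat u(A)^2\le(1+o(1))/B_0\quad\text{uniformly for }2m+2\le|A|\le n^{1/3}.$$

PROOF. We multiply two independent arrays.

*First array.* Let $q$ be a power of two with $n<q\le2n$. Draw $x_1,\dots,x_n$ without replacement from the non-zero elements of $\mathbb F_q$. For $P\in\mathcal P_m(\mathbb F_q)$ put $\alpha_P(i)=\chi(P(x_i))$, and let $\hat\alpha(A)$ be the average over $P$ of $\prod_{i\in A}\alpha_P(i)$. By (F1), $\hat\alpha(A)\in\{0,1\}$, and it vanishes for $1\le|A|\le2m$.

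Let $j=|A|>2m$. If the $x_i$, $i\in A$, were independent and uniform on $\mathbb F_q$, then (F2) would give, for large $n$,

$$E\hat\alpha(A)\le q^{-m}+(2m/\sqrt q)^{2m+1}.$$

Such variables are distinct and non-zero with probability at least $1-j^2/q$. Conditioning on this event gives $E\hat\alpha(A)\le(1+o(1))q^{-m}$, uniformly for $2m<j\le n^{1/3}$.

*Second array.* This follows Alon (1994) and Alon and Kahale (1998). Put $t=2m+1$. Let $N\le n$ be a power of two that tends to infinity so slowly that $B_0=q^mN^t=o(B)$. Define

$$\Omega_\pm=\{x\in\mathbb F_N:x\ne0,\ \chi(x^{2t+1})=\pm1\}.$$

For $P\in\mathcal P_t(\mathbb F_N)$,

$$\sum_{x\in\Omega_\pm}\chi(P(x))=\tfrac12\sum_{x\ne0}\{\chi(P(x))\pm\chi(P(x)+x^{2t+1})\}.$$

By (F2), this equals $N/2+O(\sqrt N)$ if $P=0$, and $O(\sqrt N)$ otherwise.

Let the pairs $(y_i,z_i)$ be independent and uniform on $\Omega_+\times\Omega_-$, and put $\zeta_P(i)=\chi(P(y_i)+P(z_i))$. Then $|E\zeta_P(i)|\le C/N$ for $P\ne0$. Define $\hat\zeta(A)\in\{0,1\}$ in the same way as $\hat\alpha(A)$. For $|A|>t$ and large $n$,

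$$E\hat\zeta(A)\le N^{-t}+(C/N)^{t+1}=(1+o(1))N^{-t}.$$

If $|A|=t$, consider the elements that occur an odd number of times among the $y_i$ and $z_i$, $i\in A$. There are at most $2t$ of them. There is at least one, because $t$ is odd and $\Omega_+$ and $\Omega_-$ are disjoint. So $\hat\zeta(A)=0$ by (F1).

Finally, take independent fair signs $\varepsilon_i$, and let the $u_b$ be the $B_0$ vectors $(\varepsilon_i\alpha_P(i)\zeta_{P'}(i))_{i\le n}$. Each is uniform, and

$$\hat u(A)=\hat\alpha(A)\,\hat\zeta(A)\prod_{i\in A}\varepsilon_i .$$

All the assertions follow. ∎

PROOF OF THEOREM 4.1. Identify a sign vector $u$ with the set of its positive coordinates, and convert it into a half-sample $s$ in two steps. First reverse each sign independently with probability $n^{-1/4}$. Then add or delete uniformly chosen elements until the size is $k$. If $u$ is uniform, then by symmetry $s$ is uniform on $S_k$, and

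$$P(i\in s\triangle u)\le n^{-1/4}+O(n^{-1/2}). \tag{A.2}$$

Apply this conversion independently to the vectors of Lemma A.2. Call the resulting equally weighted design a *batch*.

Fix $l\le k$. For any set $u$, let $\Gamma(u)$ be the vector with coordinates $\binom kl^{-1/2}I(A\subset u)$, indexed by the sets $A$ of size $l$. Then $\|\Gamma(s)\|=1$ on $S_k$. If $\bar\Gamma$ is the average of $\Gamma$ over $S_k$, a batch has

$$r_l=\Big\|B_0^{-1}\sum_b\Gamma(s_b)-\bar\Gamma\Big\|^2 .$$

Let $\Lambda(u)=E(\Gamma(s)\mid u)$ have Walsh coefficients $\hat\Lambda(A)$, so that $\hat\Lambda(\emptyset)=\bar\Gamma$. Put $\omega_j=\sum_{|A|=j}\|\hat\Lambda(A)\|^2$. Conditioning on the $u_b$ and using the orthogonality in Lemma A.2, we get

$$Er_l=\sum_{A\ne\emptyset}\|\hat\Lambda(A)\|^2E\hat u(A)^2+B_0^{-1}\Big(1-\sum_{j\ge0}\omega_j\Big).$$

The random reversals multiply a Walsh coefficient of degree $j$ by $(1-2n^{-1/4})^j$. Hence, for large $n$,

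$$\sum_{j>n^{1/3}}\omega_j\le\exp(-4n^{1/12})=o(1/B_0).$$

Lemma A.2 now gives, uniformly in $l$,

$$B_0\,Er_l\le1-\sum_{j=0}^{2m+1}\omega_j+o(1). \tag{A.3}$$

For fixed $l$, Jensen's inequality and (A.2) give

$$E\|\Lambda(u)-\Gamma(u)\|^2\le\binom nl\binom kl^{-1}l\,P(1\in s\triangle u)\to0 .$$

Since $I(A\subset u)=2^{-l}\prod_{i\in A}(1+u(i))$, the squared Walsh coefficients of $\Gamma$ of degree $j$ sum to

$$\binom nl\binom kl^{-1}4^{-l}\binom lj\to2^{-l}\binom lj .$$

So $\omega_j$ has the same limit, and the right side of (A.3) tends to $\beta_l(2m+2)$. That side is at most $1+o(1)$ uniformly in $l$, and $\beta_l(2m+2)\to1$ as $l\to\infty$. Consequently

$$B_0\,Er_l\le\beta_l(2m+2)+o(1)\quad\text{uniformly in }l\le k.$$

Let $\mu^*$ be the union of $[B/B_0]$ independent batches. Each batch has $E\delta_A=0$ for all $A$, so taking the union divides $Er_l$ by $[B/B_0]\sim B/B_0$. The theorem now follows from (2.1). ∎
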